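# Strongly convergent iterative methods for non-Lipschitz multi-valued pseudocontractions and variational inequalities on weakly compact convex sets

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We construct an explicit iteration that converges in norm for every bounded, one-sidedly monotone multi-valued operator on a weakly compact convex subset of a Banach space. No continuity is needed for convergence. The limit solves the variational inequality when the operator is hemicontinuous with weak\* closed convex values. In Hilbert spaces the parameters can be fixed in advance, and the gap function decays at a polynomial rate independent of the dimension. In particular, we approximate in norm a fixed point of any hemicontinuous pseudocontractive self-mapping with closed convex values of a bounded closed convex subset of a Hilbert space, without Lipschitz, endpoint or demiclosedness conditions. Convexity of the values can be dropped if the mapping is Hölder continuous with exponent greater than $1/2$.

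## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space and $X$ is a real Banach space. For a nonempty set $C\subset H$, we write $CB(C)$ for its nonempty closed bounded subsets and $D$ for the Pompeiu–Hausdorff distance. Following [3, 11], a mapping $T:C\to CB(C)$ is *pseudocontractive* if

$$D^2(Tx,Tx')\le\|x-x'\|^2+\|(x-v)-(x'-v')\|^2 \tag{1.1}$$

whenever $x,x'\in C$, $v\in Tx$ and $v'\in Tx'$. Multi-valued nonexpansive mappings and single-valued pseudocontractions both satisfy (1.1). We put $F(T)=\{p:p\in Tp\}$, and call $p$ an *endpoint* if $Tp=\{p\}$.

Now let $C\subset X$ be convex. An operator $B:C\to2^{X^*}$ with nonempty values is *one-sidedly monotone*, with modulus $\mu\ge0$, if for all $x,x'\in C$, $b\in Bx$ and $\varepsilon>0$ there exists $b'\in Bx'$ with

$$\langle b'-b,x'-x\rangle\ge\mu\|x'-x\|^2-\varepsilon. \tag{1.2}$$

In a Hilbert space this is, up to the tolerance $\varepsilon$, Donchev's relaxed one-sided Lipschitz condition [5] for $-B$ with constant $-\mu$. It holds with $\mu=0$ for monotone operators and, by Lemma 2.1, for $I-T$ when $T$ satisfies (1.1). It is preserved by sums.

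The *variational inequality* for $B$ asks for $p\in C$ and $b\in Bp$ such that

$$\langle b,y-p\rangle\ge0\quad\text{for all }y\in C. \tag{1.3}$$

We measure accuracy by the nonnegative function

$$\operatorname{gap}(x)=\sup_{y\in C}\ \inf_{b\in By}\langle b,x-y\rangle .$$

Write $\sigma(K,w)=\sup_{b\in K}\langle b,w\rangle$. We call $B$ *hemicontinuous* if

$$\limsup_{t\downarrow0}\sigma\big(B(x+t(y-x)),w\big)\le\sigma(Bx,w)\quad\text{for all }x,y\in C,\ w\in X.$$

The same definition applies to $T$. Continuity with respect to $D$ implies hemicontinuity.

In 1974, Bruck [2] studied the iteration

$$x_{n+1}=x_n-\alpha_n\big(x_n-Tx_n+\beta_n(x_n-u)\big).$$

For suitable parameters it converges strongly to a fixed point of every single-valued demicontinuous pseudocontractive self-mapping of a bounded closed convex subset of $H$. No Lipschitz condition is involved.

The published multi-valued results assume much more; see Chidume et al. [3] and Isiogugu [8]. In 2016, Meche, Sangago and Zegeye [11] considered

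$$\begin{cases}z_n=P_C(x_n-\gamma_nAx_n),\qquad u_n=P_C(x_n-\gamma_nAz_n),\\ y_n=(1-\lambda_n)x_n+\lambda_nv_n,\qquad v_n\in Tx_n,\quad w_n\in Ty_n,\\ x_{n+1}=\alpha_nu+(1-\alpha_n)(a_nx_n+b_nw_n+c_nu_n),\end{cases}$$

where $P_C$ is the metric projection, $A$ is monotone, and $w_n$ is chosen near $v_n$ as in Nadler [12]. For pseudocontractive $T$, and more generally for hemicontractive-type $T$, they obtained strong convergence to a fixed point of $T$ that solves the variational inequality for $A$. They require that both mappings are Lipschitz, that $I-T$ is demiclosed at zero, and that the common solutions form a nonempty closed convex set of endpoints. Example 3.1 shows how easily these requirements on $T$ fail.

For condition (1.2), solvability has been studied by Donchev [6] and by Rieger and Weth [14]. The numerical methods of Beyn and Rieger [1] and of [14] concern Lipschitz operators with $\mu>0$.

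It is therefore natural to ask whether a multi-valued pseudocontraction can be treated by an explicit, strongly convergent iteration under hypotheses as weak as Bruck's. We show that it can when the values are convex. Theorem 3.2 gives norm convergence for every bounded operator satisfying (1.2) on a weakly compact convex set, and Theorem 3.3 gives prescribed parameters and rates in Hilbert spaces. To our knowledge, no convergent method was available for this class without a Lipschitz-type hypothesis. Existence of a solution is a conclusion, and the values need not be compact, as they are in Lim's fixed point theorem [10].

The methods rest on two devices. First, we carry a weighted family of points of the graph and renew only a small part of it at each step. Each new value is matched with a value from the previous *round*, so a jump of $B$ has little effect. Second, we adjust the regularizing term so that oscillation lowers a potential which is bounded below. This replaces the Fejér-type inequality that an endpoint would supply.

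The potential is a regularized gap function, as in best response dynamics [7] and dual averaging [13]. Renewing a table of stored values is familiar from incremental gradient methods [15]. The second device adapts the idea behind pathwise forms of Lépingle's variation inequality [9, 18], and is related to the convergence games in [4].

## 2. PRELIMINARIES

From now on $C$ is nonempty, convex and weakly compact. In $H$ this means closed, bounded and convex. After a translation and a dilation we may, and do, assume that

$$0\in C,\qquad \operatorname{diam}C\le1. \tag{2.4}$$

We say that $B$ is *bounded by $M$* if $\|b\|\le M$ for all $x\in C$ and $b\in Bx$.

**Lemma 2.1.** *Let $C\subset H$, let $T:C\to CB(C)$ be pseudocontractive, and let $x,x'\in C$, $v\in Tx$, $\varepsilon>0$. There is $v'\in Tx'$ with $\|v'-v\|^2\le D^2(Tx,Tx')+\varepsilon$, and every such $v'$ satisfies*

$$\langle(x'-v')-(x-v),x'-x\rangle\ge-\varepsilon/2.$$

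*Proof.* Existence follows from $d(v,Tx')\le D(Tx,Tx')$. Twice the inner product equals

$$\|x'-x\|^2+\|(x'-v')-(x-v)\|^2-\|v'-v\|^2,$$

which is at least $-\varepsilon$ by (1.1). □

**Lemma 2.2.** *Let $B$ be one-sidedly monotone and bounded by $M$.*

(a) *Let $b_i\in Bx_i$ and $w_i\ge0$ be finite families with $\sum w_i=1$ and $\operatorname{diam}\{x_i\}\le\delta$. If $\sum w_i\langle b_i,x_i-y\rangle\le\eta$ for all $y\in C$, then $\operatorname{gap}(x_m)\le\eta+M\delta$ for every $m$.*

(b) *The function $\operatorname{gap}$ is $M$-Lipschitz. If $\operatorname{gap}(p)=0$ and $B$ is hemicontinuous with weak\* closed convex values, then $p$ solves (1.3).*

*Proof.* For fixed $y$, the function $x\mapsto\inf_{b\in By}\langle b,x-y\rangle$ is $M$-Lipschitz, and hence so is $\operatorname{gap}$. By (1.2), its value at $x_i$ is at most $\langle b_i,x_i-y\rangle$. Its value at $x_m$ is therefore at most $\langle b_i,x_i-y\rangle+M\delta$. Averaging over $i$ proves (a).

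If $\operatorname{gap}(p)=0$, then $\sigma(B(p+t(y-p)),y-p)\ge0$ for $y\in C$ and $0<t\le1$. Hemicontinuity gives $\sigma(Bp,y-p)\ge0$. The set $Bp$ is weak\* compact and convex, so the minimax theorem [16] yields

$$\max_{b\in Bp}\inf_{y\in C}\langle b,y-p\rangle=\inf_{y\in C}\max_{b\in Bp}\langle b,y-p\rangle\ge0.\qquad □$$

**Lemma 2.3.** *Let $\lambda\ge0$, $\gamma>0$, $\lambda'=\lambda+\gamma$ and $x'=(\lambda x+\gamma y)/\lambda'$. For all $b,b'\in X^*$,*

$$\lambda'\langle b',x'-y\rangle-\lambda\langle b,x-y\rangle=-\frac{\lambda\lambda'}{\gamma}\langle b'-b,x'-x\rangle .$$

*Proof.* We have $\lambda'(x'-y)=\lambda(x-y)=-(\lambda\lambda'/\gamma)(x'-x)$. □

Put $\phi=\|\cdot\|^2$. The norm of $X$ is *locally uniformly convex* if

$$\tfrac12\phi(p)+\tfrac12\phi(y_n)-\phi\big(\tfrac{p+y_n}2\big)\to0\quad\text{implies}\quad y_n\to p. \tag{2.5}$$

By Troyanski's theorem [17], the closed linear span of a weakly compact set has an equivalent norm with this property. Passing to the span of $C$ with such a norm preserves boundedness of $B$, condition (1.2) with $\mu=0$, the gap function and norm convergence. Thus assuming (2.5) is no restriction in Theorems 3.1 and 3.2.

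Let $\mathcal A$ be the Banach space of continuous affine functions on $X$, with norm $\|f\|=|f(0)|+\|f-f(0)\|_{X^*}$. By (2.4), $|f|\le\|f\|$ on $C$. For $y\in C$ choose $y^*\in X^*$ with $\|y^*\|=\|y\|$ and $\langle y^*,y\rangle=\|y\|^2$, and set

$$t_y(z)=2\langle y^*,z\rangle-\|y\|^2 .$$

Then $t_y\le\phi$, $t_y(y)=\phi(y)$ and $\|t_y\|\le3$.

Under (2.5), for each $f\in\mathcal A$ the function $f-\phi$ is strictly concave and weakly upper semicontinuous. It therefore has a unique maximizer $Y(f)$ on $C$. We denote the maximum by $V(f)$.

**Lemma 2.4.** *Assume (2.5). For $f,h\in\mathcal A$ and $w,\eta>0$, there is a largest $\theta\in\{w,w/2,w/4,\dots\}$ such that*

$$V(f+\theta h)\le V(f)+\theta\big(h(Y(f))+\eta\big). \tag{2.6}$$

*Denote it by $\theta(f,h,w,\eta)$. If $\{f_n\}$ converges, $\{h_n\}$ is bounded and $\inf\eta_n>0$, then there is $\theta_0>0$ with $\theta(f_n,h_n,w_n,\eta_n)\ge\min\{w_n,\theta_0\}$ for all large $n$.*

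*Proof.* We first show that $Y$ is continuous. Let $f_n\to f$, $y_n=Y(f_n)$ and $p=Y(f)$. Uniform convergence on $C$ gives $(f-\phi)(y_n)\to V(f)$. Since $(f-\phi)(\frac{p+y_n}2)\le V(f)$, the nonnegative expression in (2.5) is at most $\frac12\big(V(f)-(f-\phi)(y_n)\big)$. Hence $y_n\to p$.

Next, $V(f+\theta h)\le V(f)+\theta h(Y(f+\theta h))$ for all $f,h$. So (2.6) holds whenever

$$\|h\|\,\|Y(f+\theta h)-Y(f)\|\le\eta.$$

This is true for all small $\theta$, which proves the first assertion.

For the second, let $f_n\to f$ and $\|h_n\|\le K$ with $K>0$. Choose $r>0$ so that $Y$ maps the closed ball of radius $2r$ about $f$ into a set of diameter at most $K^{-1}\inf\eta_n$. For large $n$, (2.6) then holds for every $\theta\le r/K$. Take $\theta_0=r/(2K)$. □

The last lemma is the quantitative tool for Hilbert spaces. Fix $q>2$ and put

$$\kappa=\tfrac14(2^{q-2}-1),\qquad a_j=\kappa\,2^{-(q-2)j}\quad(j\ge1),$$

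so that $\sum a_j=1/4$. Given vectors $g_n\in H$, start from $z_1^j=0$ and define, for $n,j\ge1$,

$$y_n=P_C\Big(-g_n-\sum_ja_jz_n^j\Big),\qquad z_{n+1}^j=\begin{cases}y_n,&\|y_n-z_n^j\|\ge2^{-j},\\ z_n^j,&\text{otherwise.}\end{cases} \tag{2.7}$$

By induction, for each $n$ the points $z_n^j$ coincide for all large $j$. Each step of (2.7) thus involves only finitely many vectors.

**Lemma 2.5.** *Let $C\subset H$, let $\ell_n(y)=\beta_n-\langle g_n,y\rangle$ be affine functions with $\ell_1=0$, and define $y_n$ by (2.7). There are numbers $G_m\ge0$ such that, for all $n\ge1$ and $1\le s<t$,*

$$\max_C\ell_{n+1}+\frac14\sum_{m=1}^nG_m\le1+\sum_{m=1}^n\Big((\ell_{m+1}-\ell_m)(y_m)+\|g_{m+1}-g_m\|^2\Big), \tag{2.8}$$

$$\|y_t-y_s\|^q\le\frac{4^q}{\kappa}\sum_{s<m\le t}G_m. \tag{2.9}$$

*Proof.* Let $R_n=\{j:\|y_n-z_n^j\|\ge2^{-j}\}$, and put

$$G_n=\sum_{j\in R_n}a_j\|y_n-z_n^j\|^2,\qquad e_n=\sum_{j\in R_n}a_j(y_n-z_n^j).$$

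By the Cauchy–Schwarz inequality, $\|e_n\|^2\le G_n/4$. Consider

$$\Phi_n(y)=\ell_n(y)-\frac58\|y\|^2+\frac12\sum_ja_j\|y-z_n^j\|^2 .$$

Up to a constant, $\Phi_n(y)$ equals $-\frac12\|y+g_n+\sum a_jz_n^j\|^2$. With $V_n=\Phi_n(y_n)$, we therefore have $\Phi_n(y)\le V_n-\frac12\|y-y_n\|^2$ on $C$. Expanding the squares about $y_n$ gives

$$\Phi_{n+1}(y)-\Phi_n(y)=(\ell_{n+1}-\ell_n)(y_n)-\tfrac12G_n-\langle g_{n+1}-g_n+e_n,\,y-y_n\rangle .$$

Adding these two relations and maximizing over $y$, we get

$$\begin{aligned}V_{n+1}&\le V_n+(\ell_{n+1}-\ell_n)(y_n)-\tfrac12G_n+\tfrac12\|g_{n+1}-g_n+e_n\|^2\\&\le V_n+(\ell_{n+1}-\ell_n)(y_n)+\|g_{n+1}-g_n\|^2-\tfrac14G_n .\end{aligned}$$

Since $V_1=0$ and $V_{n+1}\ge\max_C\ell_{n+1}-1$, summation proves (2.8).

For (2.9), suppose $d=\|y_t-y_s\|>0$. As $d\le1$, there is $j\ge1$ with $2^{1-j}\le d<2^{2-j}$. By (2.7), $\|y_m-z_{m+1}^j\|<2^{-j}$ for every $m$, so $z_{s+1}^j\ne z_{t+1}^j$. Hence $j\in R_m$ for some $m$ with $s<m\le t$. For this $m$,

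$$G_m\ge a_j4^{-j}=\kappa2^{-qj}\ge\kappa(d/4)^q.\qquad □$$

## 3. MAIN RESULT

Let $X$ satisfy (2.5), let $C$ satisfy (2.4), and let $B:C\to2^{X^*}$ be one-sidedly monotone. The following method stores affine functions $f,\psi_1,\psi_2,\dots$ and a finite list of triples $(w,x,b)$, where $w>0$ is a weight and $b\in Bx$.

**Algorithm 3.1.** Start with $f=0$, all $\psi_j=0$, $\lambda_0=0$ and $\mathcal L_0=\{(1,0,b_0)\}$, where $b_0\in B0$.

In round $k\ge1$, put $\gamma_k=2^{-m}$, where $m$ is the number of earlier rounds declared *wide*. Put $\lambda_k=\lambda_{k-1}+\gamma_k$. Take a copy of $\mathcal L_{k-1}$ as the *old list*, and let $\mathcal L_k$ be empty. While the old list is nonempty, compute $y=Y(f)$ and perform one of the following steps.

(A) If $\phi(y)-\psi_j(y)>2^{-j}$ for some $j\le k$, take the least such $j$ and put

$$h=2^{-j}(\psi_j-t_y),\qquad\theta=\theta(f,h,1,4^{-j}/2).$$

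Replace $\psi_j$ by $(1-\theta)\psi_j+\theta t_y$, and $f$ by $f+\theta h$.

(B) Otherwise call $y$ a *target* of round $k$. Take the first triple $(w,x,b)$ of the old list and set

$$\begin{cases}x'=(\lambda_{k-1}x+\gamma_ky)/\lambda_k,\\ b'\in Bx'\ \text{ with }\ \langle b'-b,x'-x\rangle\ge-2^{-k}\gamma_k/\lambda_k^2,\\ h=\lambda_k\langle b',x'-\cdot\,\rangle-\lambda_{k-1}\langle b,x-\cdot\,\rangle,\qquad\theta=\theta(f,h,w,2^{-k}).\end{cases} \tag{3.10}$$

Append $(\theta,x',b')$ to $\mathcal L_k$ and replace $f$ by $f+\theta h$. Reduce $w$ by $\theta$, and delete the old triple if its weight becomes zero.

When the old list is empty, let $\omega_k$ be the diameter of the set of targets of round $k$. Declare the round *wide* if $\omega_k>(1+\lambda_k)^{-2}$.

The operator enters only through the choice of $b'$, which (1.2) makes possible, and any admissible choice is allowed. The auxiliary problems defining $V$ and $Y$ involve only the norm, an affine function and $C$. In $H$ they are metric projections.

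**Theorem 3.1.** *Let $C$ be a weakly compact convex set satisfying (2.4) in a Banach space satisfying (2.5). Let $B:C\to2^{X^*}$ be one-sidedly monotone and bounded by $M$. Then every round of Algorithm 3.1 has finitely many steps, and each $\psi_j$ converges in $\mathcal A$ as the algorithm proceeds. Moreover, every point $x$ of $\mathcal L_k$, $k\ge1$, satisfies*

$$\operatorname{gap}(x)\le\frac{4+3M}{\lambda_k}. \tag{3.11}$$

*Proof.* Each $\psi_j$ is always a convex combination of functions $t_y$, including $t_0=0$. Hence $\psi_j\le\phi$ and $\|\psi_j\|\le3$. During round $k$ the weights of the two lists add up to one, and the update rules preserve the identity

$$f=\lambda_{k-1}\sum_{\text{old list}}w\langle b,x-\cdot\,\rangle+\lambda_k\sum_{\mathcal L_k}w\langle b,x-\cdot\,\rangle-\sum_j2^{-j}\psi_j. \tag{3.12}$$

In a step (A) we have $h(y)<-4^{-j}$. By (2.6), $V(f)$ decreases by at least $4^{-j}\theta/2$.

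In a step (B), Lemma 2.3 gives $h(y)\le2^{-k}$, so $V(f)$ increases by at most $2^{1-k}\theta$. The numbers $\theta$ in the steps (B) of one round add up to at most one.

Let $\Theta_j$ be the sum of the numbers $\theta$ used so far to update $\psi_j$. Since $V(0)=0$, at all times

$$V(f)+\frac12\sum_j4^{-j}\Theta_j\le2. \tag{3.13}$$

Suppose that round $k$ never ends. Throughout this round $V(f)\ge f(0)\ge-M\lambda_k$, by (3.12). Then (3.13) shows that the numbers $\theta$ used in the round are summable, because only indices $j\le k$ occur. The directions $h$ are bounded, so $f$ converges in $\mathcal A$. All tolerances are at least $4^{-k}/2$.

Since $\theta\to0$, Lemma 2.4 now implies that every sufficiently late step is a step (B) with $\theta=w$. Each such step deletes a triple from the finite old list, which is a contradiction. Thus every round ends.

Following a point $x$ of $\mathcal L_k$ back through (3.10), we find

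$$\lambda_kx=\sum_{l=1}^k\gamma_l\,y^{(l)},\qquad\text{where }y^{(l)}\text{ is a target of round }l. \tag{3.14}$$

The values of $\gamma_l$ in successive wide rounds are $1,\frac12,\frac14,\dots$, and $\omega_l\le1$ always. So the diameter $\delta_k$ of the set of points of $\mathcal L_k$ satisfies

$$\lambda_k\delta_k\le\sum_{l\le k}\gamma_l\omega_l\le2+\sum_{l\le k}\frac{\gamma_l}{(1+\lambda_l)^2}\le2+\int_0^\infty\frac{ds}{(1+s)^2}=3. \tag{3.15}$$

At the end of round $k$, evaluate $f-\phi$ at a point of $\mathcal L_k$. By (3.12), (3.15) and the bounds $\psi_j\le\phi\le1$ on $C$, we get $V(f)\ge-3M-2$. With (3.13), this bounds each $\Theta_j$ independently of $k$. An update changes $\psi_j$ by at most $6\theta$ in norm, so $\psi_j$ converges.

Finally, at the end of round $k$, (3.12) and (3.13) give

$$\lambda_k\sum_{\mathcal L_k}w\langle b,x-y\rangle\le V(f)+2\le4\quad\text{for all }y\in C.$$

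Lemma 2.2(a) and (3.15) yield (3.11). □

**Theorem 3.2.** *Let $C$ be a weakly compact convex set satisfying (2.4) in a Banach space satisfying (2.5). Let $B:C\to2^{X^*}$ be bounded and one-sidedly monotone. For every run of Algorithm 3.1 we have $\lambda_k\to\infty$, and there is $p\in C$ with*

$$\max_{(w,x,b)\in\mathcal L_k}\|x-p\|\to0,\qquad\operatorname{gap}(p)=0.$$

*If $B$ is also hemicontinuous with weak\* closed convex values, then $p$ solves (1.3).*

*Proof.* List the targets of all rounds in order as $y_1,y_2,\dots$, and let $p\in C$ be a weak cluster point of this sequence.

Fix $j$, and let $\psi_j^*\le\phi$ be the limit of $\psi_j$. From round $j$ on, a point becomes a target only if it satisfies $\phi-\psi_j\le2^{-j}$ for the current $\psi_j$. Therefore

$$\limsup_{n\to\infty}(\phi-\psi_j^*)(y_n)\le2^{-j}.$$

By weak lower semicontinuity, also $(\phi-\psi_j^*)(p)\le2^{-j}$. Since $\psi_j^*$ is an affine minorant of $\phi$,

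$$\tfrac12\phi(p)+\tfrac12\phi(y_n)-\phi\big(\tfrac{p+y_n}2\big)\le\tfrac12(\phi-\psi_j^*)(p)+\tfrac12(\phi-\psi_j^*)(y_n).$$

The upper limit of the left side is thus at most $2^{-j}$ for every $j$. By (2.5), $y_n\to p$ in norm. In particular, $\omega_k\to0$.

If $\{\lambda_k\}$ were bounded, only finitely many rounds could be wide. Then $\gamma_k$ would eventually be a positive constant, contradicting boundedness. Hence $\lambda_k\to\infty$.

Let $\rho_l$ be the largest distance from $p$ to a target of round $l$, so that $\rho_l\to0$. By (3.14), all points $x$ of $\mathcal L_k$ satisfy

$$\|x-p\|\le\frac1{\lambda_k}\sum_{l\le k}\gamma_l\rho_l\to0. \tag{3.16}$$

The remaining assertions follow from (3.11) and Lemma 2.2(b). □

In a Hilbert space the line searches can be avoided. Fix $q>2$, numbers $\gamma_k>0$, and positive integers $N_0=1,N_1,N_2,\dots$, each dividing the next. Put $\lambda_0=0$ and $\lambda_k=\gamma_1+\dots+\gamma_k$.

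Split the nonnegative integers into consecutive blocks $I_0=\{0\},I_1,I_2,\dots$ with $|I_k|=N_k$. Fix a map $\pi$ that sends $I_k$ onto $I_{k-1}$ and takes each value there $N_k/N_{k-1}$ times. Start with $x_0=0$, $b_0\in B0$ and $g_1=0$. For $n\in I_k$, $k\ge1$, set

$$\begin{cases}y_n\text{ and }z_{n+1}^j\text{ as in (2.7)},\\ x_n=(\lambda_{k-1}x_{\pi(n)}+\gamma_ky_n)/\lambda_k,\qquad b_n\in Bx_n,\\ g_{n+1}=g_n+(\lambda_kb_n-\lambda_{k-1}b_{\pi(n)})/N_k.\end{cases} \tag{3.17}$$

Each step uses one projection and one value of $B$.

**Theorem 3.3.** *Let $C\subset H$ be closed and convex and satisfy (2.4). Let $B:C\to2^H$ be bounded by $M$ and one-sidedly monotone with modulus $\mu\ge0$. Let $\{x_n\}$ be generated by (3.17), with any choices satisfying*

$$\langle b_n-b_{\pi(n)},x_n-x_{\pi(n)}\rangle\ge\mu\|x_n-x_{\pi(n)}\|^2-\gamma_k/N_k\qquad(n\in I_k). \tag{3.18}$$

*Assume that* (i) $\sum\gamma_k=\infty$; (ii) $\sum\gamma_k^{q/(q-1)}<\infty$; (iii) $\sum\lambda_k^2/N_k<\infty$.

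*Then $\{x_n\}$ converges strongly to a point $p$ with $\operatorname{gap}(p)=0$. This point solves (1.3) if $B$ is hemicontinuous with closed convex values. There is a constant $K$, depending only on $M$, $q$, $\{\gamma_k\}$ and $\{N_k\}$, such that for $n\in I_k$, $k\ge1$,*

$$\operatorname{gap}(x_n)\le\frac K{\lambda_k},\qquad\text{and, if }\mu>0,\qquad\|x_n-p\|\le\frac K{\lambda_k}+\sqrt{\frac K{\mu\lambda_k}}. \tag{3.19}$$

*Proof.* Define $\ell_1=0$ and, for $n\in I_k$,

$$\ell_{n+1}=\ell_n+\frac1{N_k}\Big(\lambda_k\langle b_n,x_n-\cdot\,\rangle-\lambda_{k-1}\langle b_{\pi(n)},x_{\pi(n)}-\cdot\,\rangle\Big). \tag{3.20}$$

The linear part of $\ell_n$ is $-g_n$, so Lemma 2.5 applies. By induction and the choice of $\pi$, the function obtained after the last step of $I_k$ is

$$L_k=\frac{\lambda_k}{N_k}\sum_{n\in I_k}\langle b_n,x_n-\cdot\,\rangle .$$

Let $\bar x_k$ be the mean, and $\delta_k$ the diameter, of the family $\{x_n:n\in I_k\}$. Lemma 2.3, (3.18) and the convexity of $\|\cdot\|^2$ give

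$$\sum_{n\in I_k}(\ell_{n+1}-\ell_n)(y_n)\le\frac{\lambda_k^2}{N_k}-\mu\,\frac{\lambda_{k-1}\lambda_k}{\gamma_k}\|\bar x_k-\bar x_{k-1}\|^2 .$$

Also $\sum_{n\in I_k}\|g_{n+1}-g_n\|^2\le4M^2\lambda_k^2/N_k$. Put

$$S_k=\sum_{l=1}^k\sum_{n\in I_l}G_n,\qquad W_k=\sum_{l=1}^k\frac{\lambda_{l-1}\lambda_l}{\gamma_l}\|\bar x_l-\bar x_{l-1}\|^2 .$$

Then (2.8) and (iii) imply

$$\max_CL_k+\tfrac14S_k+\mu W_k\le K_0:=1+(1+4M^2)\sum_l\frac{\lambda_l^2}{N_l}. \tag{3.21}$$

Let $\omega_l=\operatorname{diam}\{y_n:n\in I_l\}$. By (2.9), $\sum_{l\le k}\omega_l^q\le4^qS_k/\kappa$. Formula (3.14) holds for each $x_n$ with $n\in I_k$, the point $y^{(l)}$ being one of the $y_m$ with $m\in I_l$. Hölder's inequality and (ii) therefore give

$$\lambda_k\delta_k\le\sum_{l\le k}\gamma_l\omega_l\le K_1S_k^{1/q}, \tag{3.22}$$

where $K_1$ depends only on $q$ and $\{\gamma_l\}$.

Evaluating $L_k$ at any $x_n$ with $n\in I_k$ shows that $\max_CL_k\ge-M\lambda_k\delta_k$. Substituting this and (3.22) into (3.21), we obtain

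$$\tfrac14S_k+\mu W_k\le K_0+MK_1S_k^{1/q}.$$

Since $q>1$, the quantities $S_k$, $\mu W_k$ and $\lambda_k\delta_k$ are all bounded by a constant $K_2$ with the stated dependence.

Now (2.9) shows that $\{y_n\}$ is a Cauchy sequence. Let $p$ be its limit. By (i) and the argument of (3.16), $x_n\to p$. Lemma 2.2(a) and (3.21) give $\operatorname{gap}(x_n)\le(K_0+MK_2)/\lambda_k$, and Lemma 2.2(b) gives the assertions about $p$.

Finally, let $\mu>0$. By the Cauchy–Schwarz inequality,

$$\|\bar x_k-p\|\le\sum_{l>k}\|\bar x_l-\bar x_{l-1}\|\le\Big(\frac{K_2}\mu\Big)^{1/2}\Big(\sum_{l>k}\frac{\gamma_l}{\lambda_{l-1}\lambda_l}\Big)^{1/2}=\Big(\frac{K_2}{\mu\lambda_k}\Big)^{1/2}.$$

Since $\|x_n-\bar x_k\|\le\delta_k$ for $n\in I_k$, this proves (3.19). □

For a concrete choice, let $0<s<1/2$ and $2<q<1/s$. Take $\gamma_k=k^{s-1}$, and let $N_k$ be the least power of two that is at least $k^2$. Conditions (i)–(iii) hold, $\lambda_k\ge k^s$, and $n\le2k^3$ on $I_k$. Thus

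$$\operatorname{gap}(x_n)=O(n^{-s/3}),\qquad\text{and}\qquad\|x_n-p\|=O(n^{-s/6})\ \text{ if }\mu>0. \tag{3.23}$$

Taking $B=I-T+A$ in Theorem 3.3 gives the multi-valued counterpart of Bruck's theorem.

**Corollary 3.1.** *Let $C\subset H$ be closed and convex and satisfy (2.4). Let $T:C\to CB(C)$ be pseudocontractive, and let $A:C\to H$ be bounded and monotone. Assume (i)–(iii), and use (3.17) with $b_n=x_n-v_n+Ax_n$, where $v_n\in Tx_n$ and*

$$\|v_n-v_{\pi(n)}\|^2\le D^2(Tx_n,Tx_{\pi(n)})+\gamma_k/N_k\qquad(n\in I_k,\ k\ge1).$$

*Then $\{x_n\}$ converges strongly to a point $p\in C$. If $T$ and $A$ are hemicontinuous and $T$ has convex values, then $p=P_C(v-Ap)$ for some $v\in Tp$. In that case $p\in F(T)$ when $A=0$, and $p$ solves the variational inequality for $A$ when $T=I$.*

*Proof.* By Lemma 2.1, the bounded operator $I-T+A$ is one-sidedly monotone and (3.18) holds with $\mu=0$. For $b=p-v+Ap$, inequality (1.3) is the variational characterization of $p=P_C(v-Ap)$. If $A=0$, then $p=v$ because $v\in C$. □

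Restricting an operator to a large ball gives a method for the inclusions of [1, 14] that needs neither a Lipschitz condition nor compact values.

**Corollary 3.2.** *Let $B:H\to2^H$ be hemicontinuous, bounded on bounded sets, and one-sidedly monotone with modulus $\mu>0$, with closed convex values. Let $C$ be the closed ball about $0$ of radius $R>\mu^{-1}\sup_{b\in B0}\|b\|$. After rescaling to (2.4), the iteration of Theorem 3.3 converges strongly, at the rate (3.19), to a point $p$ with $0\in Bp$.*

*Proof.* Let $b\in Bp$ satisfy (1.3). The choice $y=0$ gives $\langle b,p\rangle\le0$. Applying (1.2) with $x=p$ and $x'=0$, we obtain $\mu\|p\|^2\le\|p\|\sup_{b'\in B0}\|b'\|$. Hence $\|p\|<R$, and (1.3) forces $b=0$. □

With some regularity of $T$, blocks of length one suffice and the values need not be convex. This covers every Lipschitz pseudocontraction $T:C\to CB(C)$.

**Theorem 3.4.** *Let $C\subset H$ be closed and convex and satisfy (2.4). Let $T:C\to CB(C)$ be pseudocontractive, with $D(Tx,Ty)\le L\|x-y\|^\alpha$ for some $L\ge0$ and $\alpha\in(1/2,1]$. Use (3.17) with $N_n=1$, $\gamma_n=1/n$ and $b_n=x_n-v_n$, where $v_n\in Tx_n$ and*

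$$\|v_n-v_{n-1}\|^2\le D^2(Tx_n,Tx_{n-1})+n^{-3}\qquad(n\ge1).$$

*Then $\{x_n\}$ converges strongly to a fixed point of $T$.*

*Proof.* Here $\pi(n)=n-1$ and $1\le\lambda_n\le1+\log n$. Also $\|x_n-x_{n-1}\|\le1/n$ and $\|b_n\|\le1$. Hence $\|b_n-b_{n-1}\|\le(L+2)n^{-\alpha}$, and

$$\|g_{n+1}-g_n\|=\|\gamma_nb_n+\lambda_{n-1}(b_n-b_{n-1})\|\le(L+3)\lambda_nn^{-\alpha}.$$

Formula (3.20) becomes $\ell_{n+1}=\lambda_n\langle b_n,x_n-\cdot\,\rangle$. By Lemmas 2.1 and 2.3, $(\ell_{n+1}-\ell_n)(y_n)\le\lambda_n^2n^{-2}$.

Since $2\alpha>1$, the right side of (2.8) is bounded above by a constant $K$. Evaluating $\ell_{n+1}$ at $v_n\in C$, we get

$$\lambda_n\|x_n-v_n\|^2+\frac14\sum_{m\le n}G_m\le K.$$

Thus $x_n-v_n\to0$, and by (2.9) the sequence $\{y_n\}$ converges to some $p\in C$. As in (3.16), $x_n\to p$. Finally,

$$d(p,Tp)\le\|p-v_n\|+D(Tx_n,Tp)\to0,$$

and $Tp$ is closed. □

**Example 3.1.** Let $U$ be the closed unit ball of $\ell_2$, and let $C=[0,1]\times U\times[-1,1]$. Define

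$$T(t,w,r)=\{\|w\|\}\times U\times\{-r^{1/3}\}.$$

For $x=(t,w,r)$ and $x'=(t',w',r')$,

$$D^2(Tx,Tx')=(\|w\|-\|w'\|)^2+(r^{1/3}-r'^{1/3})^2 .$$

The first term is at most $\|x-x'\|^2$. The second is at most the square of the last coordinate of $(x-v)-(x'-v')$. So $T$ is a continuous pseudocontraction with closed convex values.

This mapping is not Lipschitz and has no endpoint. The set $F(T)=\{(\|w\|,w,0):w\in U\}$ is not convex. If $\{w_n\}$ is orthonormal, the fixed points $(1,w_n,0)$ converge weakly to $(1,0,0)\notin F(T)$, so $I-T$ is not demiclosed at zero. Nevertheless, after rescaling, Corollary 3.1 produces a sequence converging strongly to a fixed point.

**Remark 3.1.** For the fixed point problem on a bounded set, Theorem 3.4 dispenses with the nonemptiness, convexity, endpoint and demiclosedness hypotheses of [11, Theorem 3.3]. For convex values, Corollary 3.1 also replaces the Lipschitz hypothesis by hemicontinuity. Our results do not contain those of [11], which allow unbounded $C$ and hemicontractive-type mappings and which select the common solution nearest to a given point. We do not claim that the exponents in (3.23) are optimal. We also leave open whether Theorem 3.4 has an analogue for merely continuous mappings with nonconvex values.
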